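# THE SELF-ADAPTIVE SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH INERTIA BEYOND 1/3

Claude

*Autonomous unpublished manuscript*

We study the inertial subgradient extragradient algorithm of Dong, Li and Yin, with its half-space corrected, for solvable monotone variational inequalities whose mapping is uniformly continuous on bounded sets. For convergent inertial parameters, a suitable stepsize factor and a small line search constant, we prove weak convergence with inertia up to $1/2$. The original bound is $\sqrt5-2$, and the usual Fejér-type argument stops at $1/3$. Under the same conditions, a variant reaches every value below $(3+2\sqrt5)/11\approx0.679$, and neither method can exceed this constant. A second variant, with a translated half-space, admits every inertial bound below $1$ and every line search constant in $(0,1)$, and we determine its exact range of stepsize factors.

**Keywords:** Variational inequality, Subgradient extragradient algorithm, Inertial threshold, Lyapunov function, Weak convergence.

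**MSC2020:** 47J20, 65K15, 90C33.

## 1. Introduction

Throughout the paper, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f$ maps $H$ into itself. The variational inequality $VI(C,f)$ asks for a point $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Its solution set is written $SOL(C,f)$. Smooth convex minimization, saddle point and complementarity problems all take this form.

For monotone Lipschitz $f$, the extragradient method of Korpelevich [13] solves (1) with two projections onto $C$ per step. The subgradient extragradient method of Censor et al. [5] needs only one:
$$\begin{cases}y^k=P_C(x^k-\tau f(x^k)),\\ T_k=\{z:\langle x^k-\tau f(x^k)-y^k,z-y^k\rangle\le0\},\\ x^{k+1}=P_{T_k}(x^k-\tau f(y^k)).\end{cases}\tag{2}$$

Thong and Hieu [17] added an inertial step to (2). Dong, Jiang and Gibali [9] gave its second projection the stepsize of the projection and contraction method [11]. Dong, Li and Yin [10] combined the two devices:
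$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ y^k=P_C(w^k-\tau_kf(w^k)),\\ x^{k+1}=P_{T_k}(w^k-\gamma\tau_k\beta_kf(y^k)).\end{cases}\tag{3}$$
Here $\tau_k$ comes from a line search with constant $\mu\in(0,1)$, and $\beta_k$ is self-adaptive. Their theorem asserts weak convergence for monotone Lipschitz $f$, nondecreasing $\alpha_k\le\alpha<\sqrt5-2$, and $\gamma$ below an explicit bound. The half-space printed in [10] needs a correction (Remark 3.2). By (3) we always mean the method with the half-space of (2), formed at $w^k$.

The standard analysis of such methods rests on an estimate
$$\|x^{k+1}-u\|^2\le\|w^k-u\|^2-K\|x^{k+1}-w^k\|^2,\quad u\in SOL(C,f),\tag{4}$$
which leads to the condition $\alpha(1+\alpha)<K(1-\alpha)^2$; see [1, 2, 14]. For (3) one cannot have $K>1$, whatever $\gamma$ and $\mu$ are, because $x^{k+1}=P_Cw^k$ when $f=0$ and $C$ is a half-space. This approach therefore stops at $\alpha=1/3$.

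The results with larger inertia that we know of change the method. They add an averaging step [4, 16], omit the second projection [7], apply inertia at alternate steps [15], or force the inertial terms to be summable [8].

Our aim is to pass $1/3$ without these changes and to find out how far one can go. The main tool is a Lyapunov function containing two squared distances to $C$ with opposite signs. For $\alpha\in(0,1)$ put
$$\gamma_0(\alpha)=\frac{2(1-3\alpha)}{(1-\alpha)^2},\qquad\gamma_-(\alpha)=\frac{(3\alpha-1)_+^2}{1+2\alpha+9\alpha^2},\qquad\gamma_+(\alpha)=\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2},\tag{5}$$
where $t_+=\max\{t,0\}$. Let $\gamma\in(0,2)$ and $0\le\alpha_k\le\alpha$. Assume that (1) is solvable and that $f$ is monotone and uniformly continuous on bounded sets. We prove the following.

- Let $\alpha_k\to\alpha$, and let $\mu$ be small in terms of $\alpha$ and $\gamma$ alone. Then (3) converges weakly for every $\alpha\le1/2$ and a suitable $\gamma$. For $\gamma\ge3/5$ the threshold is exact: (3) converges if $\gamma<\gamma_+(\alpha)$ and may diverge if $\gamma>\gamma_+(\alpha)$.
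- In the same setting, a variant that still ends with a full projection onto $T_k$ converges whenever $\gamma_-(\alpha)<\gamma<\gamma_+(\alpha)$. This allows every $\alpha<(3+2\sqrt5)/11$. If $\gamma<\gamma_-(\alpha)$ or $\gamma>\gamma_+(\alpha)$, both methods may diverge, for every $\mu$.
- Method (3) converges for all problems, all $\mu$ and all sequences $\{\alpha_k\}\subset[0,\alpha]$ if and only if $\gamma\le\gamma_0(\alpha)$. After an explicit translation of $T_k$, the exact condition becomes $\gamma\le\gamma_+(\alpha)$, so that every $\alpha<1$ is allowed.

Section 2 collects the tools. Section 3 states the algorithm and proves the convergence theorems. Section 4 contains the examples of divergence.

## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence, and $\rho(z)=\|z-P_Cz\|$ is the distance from $z$ to $C$. The first four lemmas are classical.

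**Lemma 2.1** ([3]). *The projection $P_C$ is nonexpansive, and $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,z-y\rangle\le0$ for all $z\in C$.*

In particular, for $\tau>0$ the point $y=P_C(w-\tau f(w))$ satisfies
$$\langle f(w),y-z\rangle\le\tau^{-1}\|w-y\|\,\|y-z\|,\quad\forall z\in C.\tag{6}$$

**Lemma 2.2** (Minty's lemma). *If $f$ is continuous, $u\in C$, and $\langle f(z),u-z\rangle\le0$ for all $z\in C$, then $u\in SOL(C,f)$.*

**Lemma 2.3** (Opial's lemma, [3]). *Let $S\subset H$ be nonempty. If $\lim\|x^k-u\|$ exists for all $u\in S$ and every weak sequential cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

**Lemma 2.4** (Kirszbraun [12]). *A Lipschitz map from a subset of $\mathbb R^2$ into $\mathbb R^2$ extends to $\mathbb R^2$ with the same constant.*

**Lemma 2.5.** *Let $m\ge0$ and $x,q,x',u\in H$, and put*
$$D=x'-x,\qquad q'=x'+mD,\qquad U=x+q-x'-q',\qquad Z=-2D-U.\tag{7}$$
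*Then $q-x'=U+(m+1)D$, $Z=(q'-x')-(q-x)$, and*
$$\begin{aligned}&\|x-u\|^2+\|q-u\|^2-\|x'-u\|^2-\|q'-u\|^2\\&\quad=2\langle U,x'-u\rangle+\|q-x'\|^2-(m^2-1)\|D\|^2\\&\quad=2\langle U,x'-u\rangle+\tfrac{1-m}2\|U\|^2+\tfrac{1+m}2\|Z\|^2.\end{aligned}\tag{8}$$

*Proof.* The two linear relations follow from (7). Expanding the four squares around $x'$ gives the first equality in (8). Substituting $q-x'=U+(m+1)D$ gives the second. $\square$

**Lemma 2.6.** *Let $0\in C\subset\{z:\langle e,z\rangle\le0\}$, where $\|e\|\le1$, and let $\lambda\in[0,1)$. For all $x,x'\in H$,*
$$(1-\lambda^2)\big(\rho(x)^2-\rho(x')^2\big)\ge\langle e,x-\lambda x'\rangle_+^2-\|x'-\lambda x\|^2.$$

*Proof.* Let $z=P_Cx$. Since $\lambda z\in C$, the left side is at least
$$(1-\lambda^2)\big(\|x-z\|^2-\|x'-\lambda z\|^2\big)=\|x-\lambda x'-(1-\lambda^2)z\|^2-\|x'-\lambda x\|^2.$$
It remains to use $\langle e,z\rangle\le0$. $\square$

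## 3. The main results

We work under the following hypotheses, which are weaker than those of [10].

**Condition 3.1.** $SOL(C,f)\ne\emptyset$.

**Condition 3.2.** Either $f$ is monotone on $C$, or it has both of the following properties:

- $f$ is pseudomonotone on $H$, that is, $\langle f(x),y-x\rangle\ge0$ implies $\langle f(y),y-x\rangle\ge0$;
- if $z^k\in C$, $z^k\rightharpoonup z$ and $f(z^k)\to0$, then $f(z)=0$.

**Condition 3.3.** $f$ is uniformly continuous on bounded subsets of $H$. In particular, it is bounded on them.

### 3.1. Algorithm

**Algorithm 3.1.**

**Initialization:** Choose $\mu,l,\alpha\in(0,1)$, $\sigma>0$, $\gamma\in(0,2)$, a sequence $\{\alpha_k\}\subset[0,\alpha]$, points $x^{-1},x^0\in H$, and one of the Rules I–III below.

**Step 1.** Put $w^k=x^k+\alpha_k(x^k-x^{k-1})$. Let $\tau_k$ be the first $\tau$ among $\sigma,\sigma l,\sigma l^2,\dots$ for which $y=P_C(w^k-\tau f(w^k))$ satisfies
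$$\tau\|f(w^k)-f(y)\|\le\mu\|w^k-y\|,\tag{9}$$
and let $y^k$ be the corresponding point. Stop if $y^k=w^k$.

**Step 2.** Put
$$n^k=w^k-\tau_kf(w^k)-y^k,\qquad d^k=n^k+\tau_kf(y^k),\qquad\beta_k=\frac{\langle w^k-y^k,d^k\rangle}{\|d^k\|^2},$$
$$c_k=\langle n^k,w^k-\gamma\beta_kd^k-y^k\rangle,\qquad c_k'=\langle n^k,x^k-y^k\rangle,$$
$$s_k=\begin{cases}0&\text{(Rule I)},\\ \min\{0,c_k\}&\text{(Rule II)},\\ \operatorname{median}\{0,c_k,c_k'\}&\text{(Rule III)}.\end{cases}$$
With $T_k=\{z:\langle n^k,z-y^k\rangle\le s_k\}$, compute
$$x^{k+1}=P_{T_k}(w^k-\gamma\tau_k\beta_kf(y^k)).\tag{10}$$
Increase $k$ by one and go to Step 1.

If the algorithm stops, then $w^k$ solves (1) by Lemma 2.1. We assume from now on that it does not stop.

**Remark 3.1.** Rule I is method (3). Under Rule II, $x^{k+1}$ is the projection of $w^k-\gamma\beta_kd^k$ onto the half-space of Rule I. Rules II and III need no additional evaluation of $f$ or $P_C$.

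The choice $s_k=c_k$ would give $x^{k+1}=w^k-\gamma\beta_kd^k$, the inertial projection and contraction step of [7]. For that step, the range $\gamma<\gamma_+(\alpha)$ follows from (4) with $K=(2-\gamma)/\gamma$.

**Remark 3.2.** In [10] the half-space has the normal $w^k-\gamma\tau_k\beta_kf(w^k)-y^k$ in place of $n^k$. It may then exclude the solutions, and [10, Theorem 3.1] fails as printed.

To see this, take $H=C=\mathbb C$, $f(z)=iz$, $\alpha_k=0$, $\sigma=\mu=1/2$ and $\gamma=1/4$, as permitted in [10]. Then $y^k=(1-i/2)x^k$ and $\beta_k=4/5$. The printed half-space is $\{z:\operatorname{Im}(z/x^k)\le-1/2\}$, so $x^{k+1}=(19/20-i/2)x^k$. This sequence is unbounded if $x^0\ne0$.

We use the notation
$$r^k=w^k-y^k,\qquad g^k=\beta_kd^k,\qquad v^k=w^k-x^{k+1},\qquad p^k=v^k-\gamma g^k.$$

**Lemma 3.1.** *Under Condition 3.3, the line search terminates, $\beta_k>0$, and*
$$\langle g^k,r^k\rangle=\|g^k\|^2,\qquad\|r^k-g^k\|\le\mu\|r^k\|,\qquad\|g^k\|^2\ge(1-\mu^2)\|r^k\|^2.\tag{11}$$

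*Proof.* If $w^k$ solves (1), the first trial is accepted. Otherwise let $\tau\to0$, so that $y\to P_Cw^k$. If $w^k\notin C$, the left side of (9) tends to $0$ and the right side is at least $\mu\rho(w^k)>0$. If $w^k\in C$, choose $z\in C$ with $\langle f(w^k),w^k-z\rangle>0$. Then (6) keeps $\|w^k-y\|/\tau$ away from $0$, while $f(y)\to f(w^k)$. In both cases (9) holds for small $\tau$.

By (9), $\|r^k-d^k\|\le\mu\|r^k\|$, so $\langle r^k,d^k\rangle>0$. Since $g^k$ is the orthogonal projection of $r^k$ onto $\mathbb Rd^k$, (11) follows. $\square$

### 3.2. The convergence analysis

Conditions 3.1–3.3 are in force in this subsection. Put
$$\omega=\sqrt{1-\gamma(2-\gamma)(1-\mu^2)}\in(0,1),\qquad\kappa=\frac{2-\gamma}{1+\omega}.$$

**Lemma 3.2.** *Let $u\in SOL(C,f)$. Under each of the three rules:*

(i) *$\langle v^k,y^k-u\rangle\ge0$ and $\langle p^k,x^{k+1}-y^k\rangle\ge0$. Under Rule III, also $\langle p^k,x^{k+1}-x^k\rangle\ge0$.*

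(ii) *$\|x^{k+1}-y^k\|\le\omega\|r^k\|$.*

(iii) *$2\langle v^k,x^{k+1}-u\rangle\ge(\kappa-1)\|v^k\|^2$. That is, (4) holds with $K=\kappa$.*

*Proof.* We omit the index $k$ where possible.

(i) By (10), $v=\gamma\tau\beta f(y)+tn$ with $t\ge0$. Condition 3.2 gives $\langle f(y),y-u\rangle\ge0$, and Lemma 2.1 gives $\langle n,y-u\rangle\ge0$. This proves the first inequality.

The point projected in (10) is $w-\gamma g+\gamma\beta n$. If $n=0$, then $p=0$. Otherwise
$$\ell:=\langle n,x^{k+1}-y\rangle=\min\{s,\;c+\gamma\beta\|n\|^2\},\qquad p=(c-\ell)\,n/\|n\|^2.$$
Thus $\ell$ lies between $s$ and $c$. Since $s$ lies between $0$ and $c$, we get $(c-\ell)\ell\ge0$. Under Rule III, $s$ also lies between $c'$ and $c$, so $(c-\ell)(\ell-c')\ge0$. These are the other two inequalities.

(ii) We have $(x^{k+1}-y)+p=r-\gamma g$. By (i) and (11),
$$\|x^{k+1}-y\|^2\le\|r-\gamma g\|^2=\|r\|^2-\gamma(2-\gamma)\|g\|^2\le\omega^2\|r\|^2.$$

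(iii) Put $h=(1-\omega)r+\gamma g$ and $\Omega=2-\omega-\omega\kappa$. Since $1-\omega=\gamma\kappa(1-\mu^2)$, (11) gives
$$\|h\|^2\le\gamma\big[(1-\omega)(\kappa+2)+\gamma\big]\|g\|^2=2\gamma\Omega\|g\|^2.$$
Hence $\Omega>0$, and
$$\omega\big(2\langle v,r\rangle-(1+\kappa)\|v\|^2\big)-2\langle p,r-v\rangle=\Omega\|v\|^2-2\langle v,h\rangle+2\gamma\|g\|^2\ge0.$$
As $r-v=x^{k+1}-y$, part (i) yields $2\langle v,x^{k+1}-u\rangle\ge2\langle v,r-v\rangle\ge(\kappa-1)\|v\|^2$. $\square$

Next, define
$$m=\frac{2\alpha}{1-\alpha},\qquad m_k=2\sum_{j\ge k}\alpha_k\alpha_{k+1}\cdots\alpha_j,\qquad q^k=x^k+m_k(x^k-x^{k-1}).$$
Up to an affine change, the $m_k$ are the weights of Attouch and Cabot [2]. We have $0\le m_k\le m$ and $m_k=\alpha_k(m_{k+1}+2)$. Moreover, $m_k\to m$ if $\alpha_k\to\alpha$. In terms of $m$,
$$\frac{\alpha(1+\alpha)}{(1-\alpha)^2}=\frac{m(m+1)}2,\qquad\gamma_0(\alpha)=2-m(m+1),\qquad\gamma_+(\alpha)=\frac4{m^2+m+2}.\tag{12}$$

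Apply (7) to $(x,q,x')=(x^k,q^k,x^{k+1})$ with $m_{k+1}$ in place of $m$. Then $q'=q^{k+1}$, and we write $U^k,Z^k$ for the resulting vectors $U,Z$. The recursion for $m_k$ gives
$$w^k=\frac{(m_{k+1}+1)x^k+q^k}{m_{k+1}+2},\qquad U^k=(m_{k+1}+2)v^k.\tag{13}$$

For $u\in SOL(C,f)$ and constants $A\ge0$ and $0\le B<1$, our Lyapunov function is
$$V_k=\|x^k-u\|^2+\|q^k-u\|^2+A\rho(x^k)^2-B\rho(q^k)^2.\tag{14}$$
Since $u\in C$, we have $V_k\ge\|x^k-u\|^2$.

The next lemma uses the usual line search argument for non-Lipschitz mappings; compare [6].

**Lemma 3.3.** *Suppose that $x^{k+1}-x^k\to0$ and that $\{V_k\}$ is eventually nonincreasing for each $u\in SOL(C,f)$. Then $\{x^k\}$ converges weakly to a point of $SOL(C,f)$.*

*Proof.* The sequence $\{x^k\}$ is bounded and $v^k\to0$. Lemma 3.2(ii) gives $(1-\omega)\|r^k\|\le\|v^k\|$. So the mutual distances of $x^k,w^k,q^k,y^k$ tend to $0$. Since $y^k\in C$, it follows that $V_k-2\|x^k-u\|^2\to0$. Hence $\lim\|x^k-u\|$ exists.

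Let $u^\dagger$ be a weak sequential cluster point, so that $u^\dagger\in C$. We pass to a subsequence along which $x^k\rightharpoonup u^\dagger$ and $\tau_k\to\bar\tau$. Put $t_k=\tau_k$ if $\bar\tau>0$ and $t_k=\tau_k/l$ if $\bar\tau=0$. Let $z^k=P_C(w^k-t_kf(w^k))$.

We claim that $\|w^k-z^k\|/t_k\to0$. This is clear if $\bar\tau>0$. If $\bar\tau=0$, then $\|z^k-y^k\|\le t_k\|f(w^k)\|\to0$, so $w^k-z^k\to0$. For large $k$ the trial $t_k$ was rejected, and therefore
$$\mu\|w^k-z^k\|/t_k<\|f(w^k)-f(z^k)\|\to0.$$
The claim, (6) and Condition 3.3 give
$$\limsup\,\langle f(z^k),z^k-z\rangle\le0,\quad\forall z\in C.\tag{15}$$

If $f$ is monotone on $C$, then (15) gives $\langle f(z),u^\dagger-z\rangle\le0$ for all $z\in C$, and Lemma 2.2 applies.

In the other case of Condition 3.2, either $f(u^\dagger)=0$, so that $u^\dagger$ is a solution, or $\liminf\|f(z^k)\|>0$. Assume the latter, and suppose that $\langle f(z),u^\dagger-z\rangle>0$ for some $z\in C$. By continuity there is $\epsilon>0$ such that, for all large $k$, we have $\langle f(z'),z^k-z'\rangle>0$ whenever $\|z'-z\|\le\epsilon$. Pseudomonotonicity gives $\langle f(z^k),z^k-z'\rangle\ge0$ for all such $z'$. Hence $\langle f(z^k),z^k-z\rangle\ge\epsilon\|f(z^k)\|$, contrary to (15). So Lemma 2.2 applies again.

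Lemma 2.3 completes the proof. $\square$

The first theorem places no restriction on $\mu$ and needs no regularity of $\{\alpha_k\}$.

**Theorem 3.1.** *Let Conditions 3.1–3.3 hold, and let $\mu\in(0,1)$ and $\{\alpha_k\}\subset[0,\alpha]$ be arbitrary. The sequence $\{x^k\}$ of Algorithm 3.1 converges weakly to a point of $SOL(C,f)$ in each of the following cases:*

(a) *Rule I or II is used and $\alpha(1+\alpha)\le\kappa(1-\alpha)^2$. This inequality holds for every $\mu$ if $\gamma\le\gamma_0(\alpha)$.*

(b) *Rule III is used and $\gamma\le\gamma_+(\alpha)$.*

*Proof.* The second sentence of (a) follows from (12) and $2\kappa>2-\gamma$.

Put $K=\kappa$ in case (a) and $K=(2-\gamma)/\gamma$ in case (b). By (12), the hypothesis reads $m(m+1)\le2K$. Enlarging the bound $\alpha$, we may assume equality. Take $A=B=0$ in (14), and put $\Lambda_k=m_{k+1}+2$ and $N_k=\min\{\|U^k\|,\|Z^k\|\}$. Let
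$$a_k=\frac{K-1}{\Lambda_k}+\frac{1-m_{k+1}}2=\frac{m(m+1)-m_{k+1}(m_{k+1}+1)}{2\Lambda_k}\ge0,\qquad b_k=\frac{1+m_{k+1}}2\ge\frac12.$$
We claim that
$$V_k-V_{k+1}\ge a_k(\|U^k\|^2-N_k^2)+b_k(\|Z^k\|^2-N_k^2)+\tfrac12N_k^2.\tag{16}$$

In case (a), (8), (13) and Lemma 3.2(iii) give $V_k-V_{k+1}\ge a_k\|U^k\|^2+b_k\|Z^k\|^2$, which implies (16).

In case (b), Lemma 3.2(i) and (11) give
$$2\langle v^k,x^{k+1}-u\rangle\ge2\gamma\langle g^k,g^k-v^k\rangle=(K-1)\|v^k\|^2+\frac2\gamma\Big(\|p^k\|^2-(2-\gamma)\langle p^k,v^k\rangle\Big).$$
Under Rule III we also have $\langle p^k,U^k+Z^k\rangle\le0$, so $\Lambda_k\langle p^k,v^k\rangle\le\|p^k\|N_k$. Minimizing over $\|p^k\|$ and using (8), we obtain
$$V_k-V_{k+1}\ge a_k\|U^k\|^2+b_k\|Z^k\|^2-\frac{(2-\gamma)^2}{2\gamma\Lambda_k}N_k^2.$$
This implies (16), because
$$a_k+b_k-\frac{(2-\gamma)^2}{2\gamma\Lambda_k}=1-\frac\gamma{2\Lambda_k}\ge\frac12.$$

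By (16), $\{V_k\}$ is nonincreasing, $Z^k\to0$, and $\min\{a_k,\frac12\}\|U^k\|^2\to0$. In particular, $\{x^k\}$ has finite diameter $R$.

Put $h^k=q^k-x^k$. Then $h^{k+1}-h^k=Z^k\to0$ and $\langle h^j,x^j-x^{j-1}\rangle\ge\|h^j\|^2/m$. For each fixed integer $J\ge1$, it follows that
$$R\|h^k\|\ge\langle h^k,x^{k+J}-x^k\rangle\ge\frac Jm\|h^k\|^2-o(1)\qquad(k\to\infty).$$
Thus $\limsup\|h^k\|\le mR/J$ for every $J$, and so $h^k\to0$.

Along the indices with $m_{k+1}\ge m/2$, we have $\|x^{k+1}-x^k\|\le2\|h^{k+1}\|/m\to0$. Along the other indices, $a_k$ stays away from $0$, so $2(x^{k+1}-x^k)=-U^k-Z^k\to0$. Lemma 3.3 now applies. $\square$

To take Rules I and II past $1/3$, we need the distance terms in (14). We consider three sets of parameters.

- **(P1)** Rule I, with $3/5\le\gamma<\gamma_+(\alpha)$.
- **(P2)** Rule I, with $1/3\le\alpha\le1/2$ and $\gamma=(3-3\alpha)/(5-3\alpha)$.
- **(P3)** Rule II, with $\gamma_-(\alpha)<\gamma<\gamma_+(\alpha)$.

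If $\alpha\ge1/3$, then $m\ge1$ and $\gamma<1$ in all three cases. With $\nu=(m+2)\gamma/(1-\gamma)$, we then have
$$\gamma<\gamma_+(\alpha)\iff(m-1)\nu<4,\qquad\gamma>\gamma_-(\alpha)\iff2m\nu>(m-1)^2.\tag{17}$$

The following lemma is the core of the paper. It treats one step in the limit $\mu=0$, with the origin placed at $y^k$.

**Lemma 3.4.** *Let $\alpha\ge1/3$, and let one of (P1)–(P3) hold. There exist $A\ge0$, $B\in[0,1)$ and $\varepsilon>0$, depending only on $\alpha$, $\gamma$ and the rule, with the following property.*

*Suppose that $0\in C\subset T=\{z:\langle e,z\rangle\le0\}$, where $\|e\|\in\{0,1\}$. Let $x,q\in H$ and $\theta\ge0$, with $\theta=0$ in case (P3), and put*
$$\bar z=(1-\gamma)\frac{(m+1)x+q}{m+2},\qquad x'=P_T(\bar z+\theta e),\qquad q'=x'+m(x'-x).\tag{18}$$
*Then the function $W(x,q)=\|x\|^2+\|q\|^2+A\rho(x)^2-B\rho(q)^2$ satisfies*
$$W(x,q)-W(x',q')\ge\varepsilon(\|x\|^2+\|q\|^2).\tag{19}$$

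*Proof.* We use the notation (7) and put $E=\|x\|^2+\|q\|^2-\|x'\|^2-\|q'\|^2$. From (18),
$$U-\nu x'=\frac{m+2}{1-\gamma}(\bar z-x')\in\mathbb Re.\tag{20}$$

**Case (P3).** Put $\bar x=P_Cx$, $\chi=x'-\bar x$ and $X=q-x'$, so that $\rho(x)=\|\chi-D\|$. Since $\theta=0$, the vector (20) is a nonnegative multiple of $e$ and is orthogonal to $x'$. Hence
$$\langle U,x'\rangle=\nu\|x'\|^2,\qquad\langle X-\nu x'-(m+1)D,\chi\rangle\ge0.\tag{21}$$
By (8) and (21),
$$\begin{aligned}E+(m^2-1)\rho(x)^2&=2\nu\|x'\|^2+\|X\|^2+(m^2-1)\big(\|\chi\|^2-2\langle D,\chi\rangle\big)\\&\ge\|X-(m-1)\chi\|^2+2Q,\end{aligned}$$
where $Q=\nu\|x'\|^2+(m-1)\nu\langle x',\chi\rangle+(m-1)\|\chi\|^2$.

Put $S=m\nu+m-1$ and $\lambda=(m-1)(\nu+2)/(2S)\in[0,1)$. Completing the square gives
$$Q=S\|x'-\lambda\bar x\|^2+S'\|\bar x\|^2,\qquad S'=\frac{(m-1)\nu\,(4-(m-1)\nu)}{4S}.$$
Since $\lambda\bar x\in C$, we have $\rho(x')\le\|x'-\lambda\bar x\|$. Therefore
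$$\begin{aligned}&E+(m^2-1)\big(\rho(x)^2-\rho(x')^2\big)\\&\quad\ge\|X-(m-1)\chi\|^2+\big(2m\nu-(m-1)^2\big)\|x'-\lambda\bar x\|^2+2S'\|\bar x\|^2.\end{aligned}$$
If $m>1$, the right side is positive definite in $(q,x',\bar x)$ by (17). If $m=1$, it equals $\|q-x'\|^2+2\nu\|x'\|^2$. In either case it is at least $2\varepsilon_0(\|q\|^2+\|x'\|^2)$ for some $\varepsilon_0>0$.

Take $A=m^2-1+\varepsilon_0$ and $B=0$. Since $\rho(x')\le\|x'\|$, we get
$$W(x,q)-W(x',q')\ge\varepsilon_0\big(\|q\|^2+\|x'\|^2+\rho(x)^2\big).$$
By (21), $D$ lies in the ball having $(X-\nu x')/(m+1)$ and $\bar x-x$ as endpoints of a diameter. So $\|D\|\le\|X-\nu x'\|+\rho(x)$. Since $x=x'-D$, (19) follows.

**Cases (P1) and (P2).** We take $A=(1-\lambda^2)a$ and $B=(1-\lambda^2)b$, where now
$$(\lambda,a,b)=\Big(\frac{m-1}{m+1},\,3,\,\frac45\Big)\ \text{ in (P1)},\qquad(\lambda,a,b)=\Big(\frac15,\,4,\,\frac56\Big)\ \text{ in (P2)}.$$
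Lemma 2.6, applied to the pairs $(x,x')$ and $(q',q)$, gives
$$W(x,q)-W(x',q')\ge F+a\langle e,x-\lambda x'\rangle_+^2+b\langle e,q'-\lambda q\rangle_+^2,\tag{22}$$
where $F=E-a\|x'-\lambda x\|^2-b\|q-\lambda q'\|^2$. The right side splits into a part orthogonal to $e$ and a part along $e$. We show that each part is at least a fixed positive multiple of the corresponding part of $\|U\|^2+\|Z\|^2$.

*Step 1: the part orthogonal to $e$.* By (20), it suffices to show that $F$ is positive definite on the subspace $U=\nu x'$.

In (P1), put $Y=2(1-\lambda)x'-\lambda U$. From (7) and (8),
$$E=\frac{\langle U,Y\rangle+\|Z\|^2}{1-\lambda},\qquad2(x'-\lambda x)=Y-\lambda Z,\qquad2(q-\lambda q')=Y-(2+\lambda)Z.$$
On the subspace, $Y=\eta U$ with $\eta=2(1-\lambda)/\nu-\lambda$. Here $\eta>0$ by (17), and $\eta\le4/9$ because $\gamma\ge3/5$ forces $\nu\ge9/2$. Thus $\langle U,Y\rangle\ge\frac94\|Y\|^2$. Using $1/(1-\lambda)\ge1+\lambda+\lambda^2$, we find
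$$20F\ge(26+45\lambda)\|Y\|^2+2(8+19\lambda)\langle Y,Z\rangle+(2+\lambda)^2\|Z\|^2.$$
By (12), (P1) implies $m^2+m<14/3$, and hence
$$m^2<2.95,\qquad\lambda^2<0.07.\tag{23}$$
So the determinant $40-20\lambda-155\lambda^2+45\lambda^3$ of the last form is positive.

In (P2), we have $\nu=3$ and $1\le m\le2$. On the subspace,
$$E=15\|x'\|^2+6(m+1)\langle x',D\rangle+2(m+1)\|D\|^2,$$
$$5(x'-\lambda x)=4x'+D,\qquad5(q-\lambda q')=19x'+(5+4m)D.$$
Therefore
$$150F=61\|x'\|^2+2(70m-121)\langle x',D\rangle+(151+100m-80m^2)\|D\|^2.$$
This expression is concave in $m$. It is positive definite at $m=1$ and at $m=2$, since $61\cdot171>51^2$ and $61\cdot31>19^2$. Hence it is positive definite for all $m\in[1,2]$.

*Step 2: the part along $e$, when $\langle e,x'\rangle=0$.* In Steps 2 and 3 the letters denote scalar components along $e$, and
$$\Phi=F+a(x-\lambda x')_+^2+b(q'-\lambda q)_+^2.$$
Let $x'=0$, so that $q'=-mx$. If $x\ge0$, we drop the last term of $\Phi$ and obtain
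$$\Phi\ge(1-b)\Big(q-\frac{b\lambda m}{1-b}x\Big)^2+\Big[1+a-a\lambda^2-m^2\Big(1+\frac{b\lambda^2}{1-b}\Big)\Big]x^2.$$
If $x\le0$, then $q'\ge0$, so $(q'-\lambda q)_+^2\ge q'^2-2\lambda qq'$. This gives
$$\Phi\ge(1-b)q^2+\big[1-a\lambda^2-m^2(1-b+b\lambda^2)\big]x^2.$$
Both square brackets decrease in $m^2$ and in $\lambda^2$. In (P1) they exceed $0.014$ and $0.034$ respectively, by (23). In (P2) both are at least $0.04$. Hence $\Phi\ge\varepsilon_1(U^2+Z^2)$ for some $\varepsilon_1>0$, which we choose to serve in Step 1 as well.

*Step 3: the part along $e$, when $\langle e,x'\rangle<0$.* Now $x'=\bar z+\theta\ge\bar z$, so (20) gives $U/\nu\le x'<0$.

Add the same number $t$ to $x,q,x',q'$. This preserves the relations (7) and leaves $U$ and $Z$ unchanged. Moreover, $\Phi$ is concave in $t$. Indeed, $E$ is affine in $t$, the other four arguments of squares in $\Phi$ all increase by $(1-\lambda)t$, and every function $s\mapsto(s+s_1)_+^2-(s+s_2)^2$ is concave.

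The bound $\Phi\ge\varepsilon_1(U^2+Z^2)$ holds when $x'+t=U/\nu$, by Step 1. It also holds when $x'+t=0$, by Step 2. By concavity it holds at $t=0$.

Returning to vectors, we conclude from (22) that
$$W(x,q)-W(x',q')\ge\varepsilon_1(\|U\|^2+\|Z\|^2).$$
The relations between $x'$ and $U$ in the three steps also give $\nu\|x'\|\le\|U\|$. Since $x$ and $q$ are fixed linear combinations of $x'$, $U$ and $Z$, (19) follows. $\square$

**Theorem 3.2.** *Let one of (P1)–(P3) hold. There is $\mu_0>0$, depending only on $\alpha$, $\gamma$ and the rule, with the following property. If Conditions 3.1–3.3 hold, $\alpha_k\to\alpha$ and $\mu\le\mu_0$, then the sequence $\{x^k\}$ of Algorithm 3.1 converges weakly to a point of $SOL(C,f)$.*

*Proof.* If $\alpha<1/3$, then (12) and $\gamma<\gamma_+(\alpha)$ give
$$\frac{m(m+1)}2<\min\Big\{1,\frac{2-\gamma}\gamma\Big\}=\lim_{\mu\to0}\kappa,$$
so Theorem 3.1(a) applies for small $\mu$.

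Let $\alpha\ge1/3$, and take $A,B,\varepsilon$ from Lemma 3.4. Fix $k$. We apply that lemma to the set $C-y^k$, with
$$x=x^k-y^k,\qquad q=q^k-y^k,\qquad e=n^k/\|n^k\|\quad(e=0\text{ if }n^k=0).$$
We take $\theta=\gamma\beta_k\|n^k\|$ under Rule I and $\theta=0$ under Rule II.

Put $\hat x=x^{k+1}-y^k$ and $\hat q=q^{k+1}-y^k$. By (10), Remark 3.1 and (13),
$$\hat x=P_T(r^k-\gamma g^k+\theta e),\qquad\hat q=\hat x+m_{k+1}(\hat x-x),\qquad r^k=\frac{(m_{k+1}+1)x+q}{m_{k+1}+2}.$$
Let $N=\|x\|+\|q\|$ and $\epsilon_k=\mu+m-m_{k+1}$. By Lemma 3.2(ii), $\|\hat x\|\le\|r^k\|\le N$. Comparing with (18), and using (11) and the nonexpansiveness of $P_T$, we get
$$\|\hat x-x'\|\le\epsilon_kN,\qquad\|\hat q-q'\|\le(m+3)\epsilon_kN.$$
The distance to a set containing $0$ satisfies $|\rho(z)^2-\rho(z')^2|\le\|z-z'\|(\|z\|+\|z'\|)$, and so does the norm. Since $\epsilon_k\le1+m$, there is $M>0$, depending only on $m$, $A$ and $B$, such that
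$$|W(\hat x,\hat q)-W(x',q')|\le M\epsilon_k(\|x\|^2+\|q\|^2).$$
Together with (13), Lemma 3.2(i) and (19), this gives
$$V_k-V_{k+1}=W(x,q)-W(\hat x,\hat q)+2\langle U^k,y^k-u\rangle\ge(\varepsilon-M\epsilon_k)(\|x\|^2+\|q\|^2).$$

Set $\mu_0=\varepsilon/(4M)$. Since $m_k\to m$, for all large $k$ we have
$$V_k-V_{k+1}\ge\frac\varepsilon2\big(\|x^k-y^k\|^2+\|q^k-y^k\|^2\big).$$
Hence $\{V_k\}$ is eventually nonincreasing, and the right side tends to $0$. As $\|x^{k+1}-x^k\|=\|\hat x-x\|\le2N$, Lemma 3.3 applies. $\square$

**Remark 3.3.** A nondecreasing sequence $\{\alpha_k\}$, as in [10], is covered by taking its limit for $\alpha$. Theorem 3.1(a) and case (P2) together show that method (3) admits every $\alpha\le1/2$, for suitable $\gamma$ and small $\mu$. For instance, one may take $\alpha=1/2$ and $\gamma=3/7$.

## 4. Sharpness of the parameter ranges

In this section $H=\mathbb C$ with $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$, and $\alpha_k\equiv\alpha$. For $t\in(0,\pi)$, write $(1+\alpha)e^{-it}-\alpha e^{-2it}=1+\phi-i\psi$, that is,
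$$\phi=(1+\alpha)\cos t-\alpha\cos2t-1,\qquad\psi=(1+\alpha-2\alpha\cos t)\sin t>0.$$
We first build problems on which the iterates rotate forever.

**Lemma 4.1.** *Let $\delta,\eta>0$ and $x,d\in\mathbb C$, with $\operatorname{Re}x=\delta$. Put $w=(1+\phi-i\psi)x$ and $r=w-\delta$. Assume that*

(i) *$|r-d|\le\mu|r|$ and $\operatorname{Re}d>\eta$;*

(ii) *$w-\gamma\beta d-x$ is a nonnegative real number, where $\beta=\langle r,d\rangle/|d|^2$;*

(iii) *$\langle r-\eta-\xi(d-\eta),\,w-\xi\delta\rangle>0$ for all $\xi\in\mathbb C$ with $|\xi|\le1$.*

*Let $C=\{z:|z|\le\delta\}$. Then there is a strongly monotone Lipschitz mapping $f$ for which Rules I and II generate $x^{k+1}=e^{ikt}x$ from $x^{-1}=e^{-2it}x$ and $x^0=e^{-it}x$.*

*Proof.* Define $f$ on two circles by
$$\sigma f(\xi w)=\xi(r-\eta),\qquad\sigma f(\xi\delta)=\xi(d-\eta),\qquad|\xi|=1.$$
By (iii), $w\ne0$ and the circles are disjoint. On each circle, $f$ is multiplication by a number with positive real part; this follows from (iii) with $\xi=0$ and from (i). For points $z,z'$ on different circles, $\langle f(z)-f(z'),z-z'\rangle>0$ by (iii).

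By compactness, $f$ is $c$-strongly monotone and $L$-Lipschitz on the union of the circles, for some $0<c\le L$. Thus $I-cL^{-2}f$ is a strict contraction there. Extending this contraction by Lemma 2.4 extends $f$ to a strongly monotone Lipschitz mapping of $\mathbb C$.

By rotational symmetry on the circles, it suffices to check the step $k=0$, where $w^0=w$. Since $w-\sigma f(w)=\delta+\eta$, the first trial point is $\delta$, and it is accepted by (i). Hence $n^0=\eta$ and $d^0=d$. By (ii), $c_0\ge0$, so both rules give $T_0=\{z:\operatorname{Re}z\le\delta\}$. Again by (ii), the point $w-\gamma\beta d+\gamma\beta\eta$ projects onto $x$. $\square$

**Theorem 4.1.** *Let $\alpha_k\equiv\alpha\in(0,1)$, $\gamma\in(0,2)$, $\sigma>0$ and $l\in(0,1)$. In each of the following cases there is a solvable monotone Lipschitz problem in $\mathbb R^2$, together with starting points, for which Algorithm 3.1 does not converge:*

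(a) *$\gamma>\gamma_+(\alpha)$, under any of the three rules, for any $\mu\in(0,1)$;*

(b) *$\gamma<\gamma_-(\alpha)$, under Rule I or II, for any $\mu\in(0,1)$;*

(c) *$\gamma>\gamma_0(\alpha)$, under Rule I or II, for all $\mu<1$ close enough to $1$.*

*In (b) and (c) the mapping is strongly monotone and $C$ is a disc.*

*Proof.* (a) We use the classical rotation example $C=\mathbb C$, $f(z)=itz/\sigma$, with $0<t\le\mu$. Then $\tau_k=\sigma$, $n^k=0$ and $\beta_k=1/(1+t^2)$. Hence $x^{k+1}=Gw^k$ with $G=1-\gamma it/(1+it)$. For $K=(2-\gamma)/\gamma$ we have $|G|^2+K|1-G|^2=1$.

The equation $\zeta^2=G((1+\alpha)\zeta-\alpha)$ has a root $\zeta\ne1$ that tends to $1$ as $t\to0$. Multiply the identity for $G$ by
$$|(1+\alpha)\zeta-\alpha|^2=(1+\alpha)|\zeta|^2-\alpha+\alpha(1+\alpha)|\zeta-1|^2.$$
This gives
$$(|\zeta|^2-1)(|\zeta|^2-\alpha)=|\zeta-1|^2\big(\alpha(1+\alpha)-K|\zeta-\alpha|^2\big).$$
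The hypothesis means $\alpha(1+\alpha)>K(1-\alpha)^2$. So $|\zeta|>1$ for small $t$, and $x^k=\zeta^k$ is an unbounded run.

(b) The hypothesis means $\alpha>1/3$ and $\gamma/(1-\gamma)<(3\alpha-1)^2/(8\alpha)$. The function $\phi$ increases strictly from $0$ to $(3\alpha-1)^2/(8\alpha)$ on $[0,t_1]$, where $\cos t_1=(1+\alpha)/(4\alpha)$. Hence $\phi(t_0)=\gamma/(1-\gamma)$ for some $t_0\in(0,t_1)$.

For $t$ slightly larger than $t_0$, put
$$\delta=\frac{\phi(t)-\phi(t_0)}{\psi(t)},\qquad\eta=\delta,\qquad x=\delta+i.$$
Then $r=\phi\delta+\psi+i/(1-\gamma)$. Take $d=(1-\mu)r$. We get $\beta d=r$ and
$$w-\gamma r-x=(1-\gamma)(\phi\delta+\psi)>0,$$
which is hypothesis (ii) of Lemma 4.1.

As $t\downarrow t_0$, we have $\delta=\eta\to0$, and both $r$ and $w$ tend to $w_0=\psi(t_0)+i/(1-\gamma)$. So (i) holds for $t$ near $t_0$. The expression in (iii) tends, uniformly in $\xi$, to
$$(1-(1-\mu)\operatorname{Re}\xi)|w_0|^2\ge\mu|w_0|^2>0.$$
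Thus Lemma 4.1 applies. The problem is solvable because $f$ is continuous and $C$ is compact and convex.

(c) Choose $\delta>0$ such that $J=\delta+\gamma_0(\alpha)/4$ lies in $(0,\gamma/4)$. Put $x=\delta+i/\psi$. Then $w-x=v_1+iv_2$, where $v_1=1+\phi\delta$ and $v_2=\phi/\psi-\psi\delta$. As $t\to0$, we have $\psi\to0$ and $\phi/\psi^2\to-\gamma_0(\alpha)/4$. Therefore
$$v_1\to1,\qquad v_2\to0,\qquad v_2/\psi\to-J.$$

We look for $d=h+iv_2/\gamma$, with $h$ real, such that $\langle d,r-d\rangle=0$. This is the equation
$$h^2-v_1h=\frac{v_2}\gamma\Big(\frac1\psi+v_2-\frac{v_2}\gamma\Big).$$
Its limit $h^2-h=-J/\gamma$ has a simple root $h_0\in(0,1/2)$. So for small $t$ it has a real root $h$, with $h\to h_0$. Put $\eta=h_0/2$.

For small $t$ we then have $\beta=1$, $\operatorname{Re}d>\eta$, and $w-\gamma d-x=v_1-\gamma h>0$. Both vectors in (iii) equal $w+O(1)$, uniformly in $\xi$, and $|w|\to\infty$. So (iii) holds as well.

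Fix such a $t$. Since $|r-d|^2=|r|^2-|d|^2<|r|^2$, hypothesis (i) holds for all $\mu$ close enough to $1$, and Lemma 4.1 applies. $\square$

**Corollary 4.1.** *Call a choice of parameters with constant inertia $\alpha\in(0,1)$ admissible if, for every problem satisfying Conditions 3.1–3.3 and all starting points, Algorithm 3.1 stops at a solution or converges weakly to one. Let $\gamma\in(0,2)$.*

(i) *Under Rule I or II, $(\alpha,\gamma)$ is admissible for all $\mu\in(0,1)$ if and only if $\gamma\le\gamma_0(\alpha)$.*

(ii) *Under Rule III, for each $\mu\in(0,1)$, $(\alpha,\gamma)$ is admissible if and only if $\gamma\le\gamma_+(\alpha)$.*

(iii) *The supremum of the admissible $\alpha$, over all $\gamma$ and $\mu$, equals $\alpha^*=(3+2\sqrt5)/11$ under Rule II. Under Rule I it lies in $[1/2,\alpha^*]$.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.1 and 4.1. For $m>1$, (17) shows that $\gamma_+(\alpha)-\gamma_-(\alpha)$ has the sign of
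$$8m-(m-1)^3=(m+1)(1+4m-m^2).$$
This changes from positive to negative at $m=2+\sqrt5$, that is, at $\alpha=\alpha^*$. Part (iii) now follows from Theorems 3.2 and 4.1(a),(b). $\square$

Table 1 evaluates the two exact thresholds for method (3).

| $\gamma$ | $3/5$ | $3/4$ | $1$ | $3/2$ |
|---|---|---|---|---|
| Admissible for every $\mu$ | $0.282$ | $0.266$ | $\sqrt5-2$ | $0.155$ |
| Admissible for small $\mu$ | $0.462$ | $0.411$ | $1/3$ | $0.186$ |

TABLE 1. Supremum of the admissible $\alpha$ under Rule I (decimals are rounded).

**Remark 4.1.** We have not determined whether Rule I itself reaches $\alpha^*$, nor the exact thresholds of Rules I and II for a fixed $\mu$. The constant $\mu_0$ has not been optimized. The results concern convergence only and make no claim about speed.
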